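\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\conn}{conn}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F_\alpha}
\newcommand{\one}{\mathbf 1}
\newcommand{\eu}{\mathrm e}
\newcommand{\Gr}{\mathrm{Gr}}

\begin{document}
\title[A Topological Transition for Leaky ReLU Networks]{A Topological Phase Transition in the Optimization Landscape of Shallow Leaky ReLU Networks with an Orthonormal Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the population loss of a two-layer leaky ReLU network with Gaussian inputs, unit output weights and an orthonormal teacher, where input, teacher and student all have width $k$. For each fixed leaky parameter $\alpha\neq0$ we prove that, as $k\to\infty$, the landscape has a sharp threshold at loss $\alpha^2(\pi-3)k/(4\pi)$. Above the threshold, every critical point has a positive fraction of negative Hessian eigenvalues, and the sublevel sets are connected up to a degree of order $k^2$. Just below it there are critical points whose fraction of negative eigenvalues tends to zero, and every sublevel set below it has homology in a degree $O(k)$. We also determine, in closed form, the limit of the largest connectivity of a permutation-invariant set of networks of given loss per neuron, divided by $k^2$. The proofs combine a Borsuk--Ulam argument for neuron permutations with index estimates that assume no symmetry of the critical point.
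\end{abstract}
\maketitle

\noindent\textbf{Mathematics Subject Classification:} 68T07, 58E05, 55M20, 55N91.

\medskip
\noindent\textbf{Key Words and Phrases:} Neural Networks; Optimization Landscape; Symmetry; Morse Index; Equivariant Cohomology; Mode Connectivity.

\section{Introduction}
A common picture of neural network training holds that the loss has a threshold value. Critical points above it are saddles with very many descent directions, and nearly stable critical points occur only at or below it. Such a threshold is known for spherical spin glasses \cite{ABC}. For networks, the relation between loss and index has been observed numerically \cite{Dauphin}, and derived after replacing the loss or its Hessian by a random model \cite{Chor,PB}.

Work on the actual loss of a ReLU teacher--student network has mostly concerned particular critical points. Spurious minima were certified in \cite{SS}, and symmetric families of them were analyzed in \cite{AF,AF2,HLS}. All stationary points with nonzero neurons have been classified for two neurons \cite{LLWW}. On the topological side, there are bounds on the barriers between path components of sublevel sets \cite{FB,Kud,Bat}, and constructions of paths between permuted copies of a minimum \cite{Brea,Sim}. Liu \cite{Liu} asked which topological transitions the leaky ReLU landscape undergoes at arbitrary width, and studied them with the equivariant gradient degree (see also \cite{Liu2}). The invariant used in \cite{Liu} is local at the global minimum and detects no transition for $0<\alpha<1$. Here we study the same model globally, and locate its threshold exactly.

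\medskip
Let $\sigma_\alpha(t)=\max\{(1-\alpha)t,t\}$ with $\alpha\ne0$ fixed, and let $e_1,\dots,e_k$ be the standard basis of $\R^k$. For $u=(u_1,\dots,u_k)\in\R^{k^2}$ the loss is
\begin{equation}\label{eq:loss}
\F(u)=\frac12\,\mathbb E_{x\sim\mathcal N(0,\mathbb I_k)}\Big(\sum_{i=1}^k\sigma_\alpha(u_i\cdot x)-\sum_{j=1}^k\sigma_\alpha(e_j\cdot x)\Big)^2 .
\end{equation}
It is of class $C^2$ on $\Omega=\{u:u_i\ne0\text{ for all }i\}$. A \emph{critical point} always means one in $\Omega$, and its \emph{index} is the number of negative eigenvalues of the Hessian. The group $S_k$ permutes the neurons $u_i$ and preserves $\F$.

For a nonempty space $X$, let $\conn X$ be the supremum of those $j\ge-1$ for which every map $S^i\to X$ with $0\le i\le j$ extends over the disc. For a nonempty $S_k$-invariant set $X$ put
\[
\conn_{S_k}X=\sup\{\conn Y:\ \emptyset\ne Y\subset X,\ Y\text{ is }S_k\text{-invariant}\}\ \ge\ \conn X.
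\]
Thus $\conn_{S_k}X\ge0$ says that all permuted copies of some network can be joined inside $X$. This is the usual mode connectivity question, and larger values give its higher-dimensional versions. Define
\begin{equation}\label{eq:const}
X_\varepsilon=\{u:\F(u)<\varepsilon k\},\qquad
\varepsilon_c=\frac{\alpha^2(\pi-3)}{4\pi},\qquad
\gamma_\varepsilon=\frac{\varepsilon-\varepsilon_c}{\varepsilon-\varepsilon_c+\alpha^2/(8\pi)} .
\end{equation}
The main result is Theorem \ref{thm:main}. For fixed $\varepsilon>0$ and $k\to\infty$ it says the following.
\begin{itemize}
\item \emph{If $\varepsilon<\varepsilon_c$, then $\conn X_\varepsilon=O(k)$, and $\conn_{S_k}X_\varepsilon$ has order exactly $k$. There is a critical point of loss at least $\varepsilon k$ and index $o(k^2)$.}
\item \emph{If $\varepsilon>\varepsilon_c$, then every critical point of loss at least $\varepsilon k$ has index at least $\gamma_\varepsilon^2k^2/700$, and $\conn X_\varepsilon$ lies between $\gamma_\varepsilon^2k^2/700$ and $(\gamma_\varepsilon^2+o(1))k^2$.}
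\item \emph{If $\varepsilon>\varepsilon_c$, then $k^{-2}\conn_{S_k}X_\varepsilon\to\gamma_\varepsilon^2$.}
\end{itemize}
To our knowledge, no such threshold has been determined before for the true loss of a ReLU network. To leading order, $\varepsilon_ck$ is the loss of an orthonormal student that matches the Hermite components of the teacher up to degree two but is aligned with no teacher neuron.

\medskip
The two directions use different methods. A Borsuk--Ulam argument shows that every highly connected invariant set contains a network that misses almost all teacher neurons and has prescribed corank. It rests on the cohomological index of Fadell and Husseini \cite{FH} and the Thom--Porteous construction \cite{Por}. Conversely, we show that loss in excess of $\varepsilon_ck$ forces a $k\times k$ matrix of Lagrange multipliers to have many negative eigenvalues. A dimension count, in the spirit of the analysis of the Burer--Monteiro method \cite{BVB}, turns these into descent directions. Throughout we use the arc-cosine kernel \cite{CS} and its expansion into tensor terms, as in \cite{GLM}.

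Section \ref{sec:frame} rewrites the loss and derives the consequences of symmetry. Section \ref{sec:hess} estimates the index. The main theorem is stated and proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Appendix \ref{app:A} proves some scalar inequalities, and Appendix \ref{app:B} justifies the use of Morse theory in the presence of vanishing neurons.

\section{Mathematical Framework}\label{sec:frame}
\subsection{Loss Function and Its Gradient}
For unit vectors $w,w'$ with $t=w\cdot w'$ one has $\mathbb E|w\cdot x||w'\cdot x|=\frac2\pi(1+h(t))$, where
\[
h(t)=\sqrt{1-t^2}+t\arcsin t-1=\tfrac12t^2+\psi(t),\qquad h'(t)=\arcsin t
\]
(see \cite{CS}). The function $\psi(t)=t^4/24+\cdots$ is even and has nonnegative Taylor coefficients. Put
\[
\tau=h(1)=\psi'(1)=\tfrac\pi2-1=0.5707\ldots,\qquad \beta=\psi(1)=\tau-\tfrac12=0.0707\ldots
\]
The following is proved in Appendix \ref{app:A}.

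\begin{lemma}\label{le:scalar}
For $|t|\le1$,
\begin{enumerate}
\item[(a)] $2h(t)\le t\arcsin t\le\frac{\pi}{2\tau}h(t)$;
\item[(b)] $|\psi'(t)|\le t\arcsin t-h(t)/\tau\le h(t)$;
\item[(c)] $0\le\psi(t)\le\beta t^4$ and $0\le t\psi'(t)\le8.1\,\psi(t)$.
\end{enumerate}
\end{lemma}

A \emph{configuration} consists of masses $r_i\ge0$ and unit vectors $w_i\in\R^k$, $1\le i\le k$. It represents the network $u_i=r_iw_i$. Neuron $i$ is \emph{live} if $r_i>0$ and \emph{dead} otherwise. Let $Z$ be the matrix with rows $z_i=\sqrt{r_i}\,w_i$, and write
\begin{gather*}
t_{ij}=w_i\cdot w_j,\qquad S=Z^TZ,\qquad R=\sum_ir_i=\tr S,\qquad \eta=R-k,\qquad a=\tfrac12-\eta,\\
s=\sum_ir_iw_i,\qquad \one=\sum_je_j,\qquad \mu=\frac{\pi(2-\alpha)^2}{2\alpha^2},\qquad \xi=\mu(s-\one).
\end{gather*}
For $\chi\in\{0,1\}$ put $p(w)=\chi\sum_j\psi(w\cdot e_j)$, $p_i=p(w_i)$ and
\begin{equation}\label{eq:E}
E_\chi=\mu|s-\one|^2+\eta^2+\sum_{i,j}r_ir_jh(t_{ij})-R-2\sum_ir_ip_i+\tau k .
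\end{equation}
These are $S_k$-invariant functions of $u$. Since $\sigma_\alpha(t)=(1-\frac\alpha2)t+\frac{|\alpha|}2|t|$, and odd and even functions of $x$ are orthogonal,
\begin{equation}\label{eq:FE}
\F=\frac{\alpha^2}{4\pi}E_1 .
\end{equation}
The function $E_0\ge E_1$ omits the gain from alignment with the teacher neurons. It will provide highly connected invariant sets. Let $\varphi$ be a map of the sphere into a Hilbert space with $\langle\varphi(w),\varphi(w')\rangle=\psi(w\cdot w')$. Then
\begin{equation}\label{eq:sos}
E_1=\mu|s-\one|^2+\eta^2+\tfrac12\|S-\mathbb I_k\|_F^2+\Big\|\sum_ir_i\varphi(w_i)-\sum_j\varphi(e_j)\Big\|^2 .
\end{equation}
We write levels of $E_\chi$ as $(2\beta+\theta)k$ and put $\gamma(\theta)=2\theta/(1+2\theta)$. Under \eqref{eq:FE}, $\theta=0$ corresponds to $\varepsilon_c$, and $\gamma(\theta)$ corresponds to $\gamma_\varepsilon$.

Define a function on the unit sphere by
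\[
\Phi(w)=\xi\cdot w+\sum_jr_jh(w\cdot w_j)-p(w)-a .
\]
Then $\partial E_\chi/\partial r_i=2\Phi(w_i)$, and the spherical gradient of $E_\chi$ in $w_i$ is $2r_i$ times that of $\Phi$ at $w_i$.

\begin{definition}
A configuration is \emph{stationary} for $E_\chi$ if every $w_i$ is a critical point of $\Phi$ on the sphere, $\Phi(w_i)\ge0$, and $r_i\Phi(w_i)=0$.
\end{definition}

The critical points of $\F$ are the stationary configurations of $E_1$ without dead neurons. Subtracting $\sum_ir_i\Phi(w_i)=0$ from \eqref{eq:E} shows that every stationary configuration satisfies
\begin{equation}\label{eq:energy}
E_\chi=\beta k-(k+\tfrac12)\eta-\xi\cdot\one-\sum_ir_ip_i .
\end{equation}

\subsection{Symmetries and a Borsuk--Ulam Obstruction}
Homology and cohomology are taken with coefficients in $\mathbb Z_2$.

\begin{proposition}\label{pr:BU}
Let $0\le\gamma<1$ and $\theta<\frac{\gamma}{2(1-\gamma)}$. There is a constant $C$ such that, for large $k$, every nonempty $S_k$-invariant set $Y\subset\{E_1<(2\beta+\theta)k\}$ has nonzero reduced homology in some degree at most $\gamma^2k^2+Ck$.
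\end{proposition}

\begin{proof}
Fix $0<\delta<\min\{\frac12,\frac\gamma{2(1-\gamma)}-\theta\}$ and put $N=2\lceil\delta^{-2}\rceil$. Fix a power of two $L\ge\delta^{-4}$ with $1-1/L>\gamma$. Choose $b=\lfloor k/L\rfloor$ disjoint blocks of $L$ neurons. Let $m=(L-1)m'$ be the least multiple of $L-1$ with $m\ge\gamma k$. For large $k$ we have $m'\le b$.

\emph{Step 1: a nonzero Euler class.} Let $\Gamma\le S_k$ be the product of $b$ elementary abelian groups of order $L$, each acting regularly on its own block. The ring $H^*(B\Gamma)$ is a polynomial ring. Let $\mathcal P=\R^k$ be the permutation representation, and let $\mathcal R\subset\mathcal P$ consist of the vectors supported on the blocks with sum zero on each block. Since $\mathcal R$ is a sum of nontrivial characters, its mod $2$ Euler class $\eu(\mathcal R)$ is a product of nonzero linear forms, and so is nonzero.

Let $\mathcal T$ be the tautological bundle over the Grassmannian $\Gr$ of $m$-planes in $\R^k$, on which $\Gamma$ acts trivially. The class $\omega=\eu(\mathcal T)^{k-m}$ generates the top cohomology of $\Gr$, because $k-m$ independent linear forms vanish on exactly one $m$-plane, and do so transversally. Let $P\otimes\omega$ be the component of $\eu(\Hom(\mathcal T,\mathcal P))$ in $H^{m^2}(B\Gamma)\otimes H^{m(k-m)}(\Gr)$. On the subgroup formed by the first $m'$ factors of $\Gamma$ we have $\mathcal P=\mathcal R'\oplus\R^{k-m}$, where $\mathcal R'$ is a sum of $m$ nontrivial characters. The Euler class therefore restricts to
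\[
\eu(\Hom(\mathcal T,\mathcal R'))\,\omega=\eu(\mathcal R')^m\otimes\omega\ne0 .
\]
Hence $P\ne0$. The Euler class of $\mathcal V=\mathcal R^{\oplus N}\oplus\Hom(\mathcal T,\mathcal P)$ thus has the nonzero component $\eu(\mathcal R)^NP\otimes\omega$, whose first factor has degree
\[
q=m^2+Nb(L-1)\le\gamma^2k^2+Ck .
\]

\emph{Step 2: a special network in $Y$.} Suppose that $\widetilde H_i(Y)=0$ for all $i<q$, and let $Y_\Gamma=E\Gamma\times_\Gamma Y$. By the Serre spectral sequence, $H^q(B\Gamma)\to H^q(Y_\Gamma)$ is injective. So $\eu(\mathcal V)$ is nonzero on $Y_\Gamma\times\Gr$, and every equivariant section of $\mathcal V$ over $Y\times\Gr$ has a zero.

For $v\in\R^k$ and $0\le l<N$ put
\[
f_l(v)=\sum_{j=1}^kj^l\,\big(|v\cdot e_j|-\delta|v|\big)_+ .
\]
The set $J(v)=\{j:|v\cdot e_j|>\delta|v|\}$ has at most $\delta^{-2}$ elements. By the Vandermonde determinant, if $f_l(v)=f_l(v')$ for all $l<N$, then $J(v)=J(v')$. Consider the section that sends $(u,T)$ to the orthogonal projections onto $\mathcal R$ of the $N$ vectors $(f_l(u_i))_{i\le k}$, together with the map $T\ni z\mapsto(u_i\cdot z)_{i\le k}$. A zero of this section gives a network $u\in Y$ such that $\operatorname{rank}S\le k-m$ and $J(u_i)$ is constant on each block. In particular, $J=\bigcup_iJ(u_i)$ satisfies
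\[
|J|\le(k/L+L)\delta^{-2}\le\delta^2k+O(1).
\]

\emph{Step 3: the loss of this network.} As $E_1(u)=O(k)$, formula \eqref{eq:sos} gives $R=k+O(\sqrt k)$. Hence
\[
\|S-\mathbb I_k\|_F^2\ge\frac{R^2}{k-m}-2R+k\ge\frac{\gamma}{1-\gamma}\,k-o(k).
\]
For a live neuron $i$ we have $\sum_{j\notin J}\psi(w_i\cdot e_j)\le\beta\delta^2$. Since $\psi\ge0$,
\begin{align*}
\Big\|\sum_ir_i\varphi(w_i)-\sum_{j\notin J}\varphi(e_j)\Big\|^2&\ge\beta\sum_ir_i^2+\beta(k-|J|)-2\beta\delta^2R\\
&\ge\beta(2-3\delta^2)k-o(k).
\end{align*}
Also $\|\sum_{j\in J}\varphi(e_j)\|^2=\beta|J|$. By the triangle inequality, the last term of \eqref{eq:sos} is at least $\beta(\sqrt{2-3\delta^2}-\delta)^2k-o(k)\ge(2\beta-\delta)k-o(k)$. Altogether $E_1(u)>(2\beta+\theta)k$ for large $k$, a contradiction.
\end{proof}

The next statement uses the splitting of neurons \cite{FA,Brea,Sim}.

\begin{proposition}\label{pr:split}
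For each $\varepsilon>0$ there is $c>0$ such that $\conn_{S_k}X_\varepsilon\ge ck$ for large $k$.
\end{proposition}

\begin{proof}
Let $k/2\le n<k$ and consider the $n$ vectors
\[
\tilde u_l=\frac kn\,e_l+\frac1n\Big(\one-\frac kn\sum_{j\le n}e_j\Big),\qquad 1\le l\le n,
\]
whose sum is $\one$. They satisfy $|\tilde u_l|=k/n+O(1/k)$, $p_l\ge\beta-O(1/k)$ and $t_{ll'}=O(1/k)$ for $l\ne l'$. By \eqref{eq:E}, this network, padded with zero neurons, has $E_1\le\tau k(k-n)/n+O(1)$.

Let $D$ be the space of $n$-tuples $(\lambda^1,\dots,\lambda^n)$ of probability vectors in $\R^k$ with pairwise disjoint supports. It is $(k-n-1)$-connected \cite{BSS}. The formula $u_i=\sum_l\lambda_i^l\tilde u_l$ embeds $D$ as an invariant set of networks that all compute the same function. Now take $k-n$ to be a small fixed fraction of $k$.
\end{proof}

\section{Hessian and Its Index at Critical Points}\label{sec:hess}
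\subsection{General Form of the Hessian}
Fix a configuration and put
\[
h_i=\sum_jr_jh(t_{ij}),\qquad N_i=\sum_{j\ne i}r_jt_{ij}\arcsin t_{ij},\qquad \rho_i=\chi\sum_jw_{ij}\psi'(w_{ij}),
\]
where $w_{ij}=w_i\cdot e_j$. Lemma \ref{le:scalar} gives
\begin{equation}\label{eq:rho}
N_i\ge2(h_i-\tau r_i),\qquad 0\le p_i\le\beta,\qquad 0\le\rho_i\le\min\{p_i+\tfrac12,\ 8.1\,p_i\}.
\end{equation}
Let $\Delta_i=\frac\pi2r_i+N_i-\rho_i+\xi\cdot w_i$ and $\mathbf r=(\sqrt{r_1},\dots,\sqrt{r_k})^T$. Define the $k\times k$ matrices
\[
\Sigma_{ij}=\sqrt{r_ir_j}\,\psi'(t_{ij}),\quad \Psi_{ij}=\chi\sqrt{r_i}\,\psi'(w_{ij}),\quad K=\diag(\Delta_i)-\Sigma,\quad \Lambda=ZZ^T-K .
\]
Thus
\begin{equation}\label{eq:Lentries}
\Lambda_{ii}=\rho_i-N_i-\xi\cdot w_i,\qquad \Lambda_{ij}=\sqrt{r_ir_j}\,\arcsin t_{ij}\quad(i\ne j).
\end{equation}
For a dead neuron $i$, the $i$-th rows of $Z$, $\Sigma$ and $\Psi$ vanish, and $\Lambda_{ii}=-\Delta_i$ is a diagonal block of $\Lambda$.

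The vector $w_i$ is critical for $\Phi$ exactly when $\xi+\sum_jr_j\arcsin(t_{ij})w_j-\nabla p(w_i)=\Delta_iw_i$. Stationarity therefore implies
\begin{equation}\label{eq:first}
\Lambda Z=\Psi-\mathbf r\,\xi^T .
\end{equation}

Call a matrix $Y$ with rows $y_i$ \emph{tangent} if $y_i\perp w_i$ for all $i$. On tangent matrices define
\begin{equation}\label{eq:Q}
\begin{split}
Q(Y)={}&\tr(Y^T\Lambda Y)+\frac12\sum_{i\ne j}\frac{(y_i\cdot z_j+z_i\cdot y_j)^2}{\sqrt{1-t_{ij}^2}}\\
&+\mu|Y^T\mathbf r|^2-\chi\sum_{i,j}\psi''(w_{ij})Y_{ij}^2 .
\end{split}
\end{equation}
Terms with $|t_{ij}|=1$ or $|w_{ij}|=1$ are read as zero. Since $(y_i\cdot w)^2\le(1-(w_i\cdot w)^2)|y_i|^2$ for unit $w$, the form $Q$ depends continuously on the configuration.

Keep the masses fixed and move each live $w_i$ along a great circle with velocity $\dot w_i=y_i/\sqrt{r_i}$, taking $y_i=0$ for dead neurons. Differentiating \eqref{eq:E} twice with $\ddot w_i=-|\dot w_i|^2w_i$ gives $\ddot E_\chi=2Q(Y)$. Let $\ind Q$ be the largest dimension of a subspace on which $Q$ is negative definite. At a critical point, the index of the full Hessian lies between $\ind Q$ and $\ind Q+k$.

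We will use the following trace formula on the space of tangent matrices. For symmetric weights $c_{ij}$,
\begin{equation}\label{eq:trace}
\text{the form }\ \frac12\sum_{i\ne j}c_{ij}(y_i\cdot z_j+z_i\cdot y_j)^2\ \text{ has trace }\ \sum_{i\ne j}c_{ij}\,r_j(1-t_{ij}^2).
\end{equation}

\begin{lemma}\label{le:index}
Consider a stationary configuration, and let $\nu$ be the number of negative eigenvalues of $\Lambda$.
\begin{enumerate}
\item[(a)] $\Delta_i\ge-\eta$ for every $i$.
\item[(b)] $\ind Q\ge\nu(\nu-1)/2-2k$.
\item[(c)] There is $M_0=M_0(\alpha)$ such that, if $M\ge M_0$ and $E_\chi\ge Mk$, then $\ind Q\ge(1-9/M)k^2-2k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:rho}, $\Delta_i\ge h_i-p_i-\frac12+\xi\cdot w_i=\Phi(w_i)-\eta$.

(b) Let $\mathcal C$ be the negative spectral subspace of $\Lambda$. As $Z$ is square, the preimage $Z^{-1}(\mathcal C)$ contains a subspace $\mathcal Z$ of dimension $\nu$. The matrices $cz^T$ with $c\in\mathcal C$ and $z\in\mathcal Z$ span a space of dimension $\nu^2$. For $Y$ in this space, $YZ^T\in\mathcal C\otimes\mathcal C$, so the equation $YZ^T+ZY^T=0$ imposes at most $\nu(\nu+1)/2$ conditions. Tangency and $Y^T\mathbf r=0$ impose at most $2k$ more. Since $\psi''\ge0$, every remaining $Y\neq0$ has $Q(Y)\le\tr(Y^T\Lambda Y)<0$.

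(c) By \eqref{eq:sos}, $|\xi|^2\le\mu E_\chi$. For $M_0$ large, \eqref{eq:energy} gives
\[
-(k+\tfrac12)\eta\ge E_\chi-\sqrt{\mu kE_\chi}-\beta k\ge Mk/2 .
\]
Hence $\eta\le-M/3$ and $R\le k$. By (a), on tangent matrices with $Y^T\mathbf r=0$ we have $Q(Y)\le-\frac M3\|Y\|_F^2+P(Y)$, where $P$ is the sum of $\tr(Y^T(ZZ^T+\Sigma)Y)$ and the second term of \eqref{eq:Q}. The form $P$ is positive semidefinite, because $\psi'$ has nonnegative coefficients. By \eqref{eq:trace} its trace is at most $\frac\pi2Rk+Rk\le3k^2$. So at most $9k^2/M$ of its eigenvalues reach $M/3$.
\end{proof}

\begin{lemma}\label{le:op}
For every configuration, $\Psi\Psi^T\preceq\tau\diag(h_i)$ and
\[
\diag\Big(\frac{h_i}{\tau}-\rho_i+\xi\cdot w_i\Big)\preceq K\preceq\diag\Big(\frac{\pi h_i}{2\tau}-\rho_i+\xi\cdot w_i\Big).
\]
\end{lemma}

\begin{proof}
The kernel $\psi'(w\cdot w')$ is positive semidefinite, and $2\sqrt{r_ir_j}|c_ic_j|\le r_jc_i^2+r_ic_j^2$. Hence
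\[
0\preceq\Sigma\preceq\diag\Big(\sum_jr_j|\psi'(t_{ij})|\Big).
\]
Since $\frac\pi2r_i+N_i=\sum_jr_jt_{ij}\arcsin t_{ij}$, Lemma \ref{le:scalar} gives the bounds on $K$, and also $\Sigma\preceq\diag(h_i)$. In the feature space of $\psi'$, the images of the $e_j$ are orthogonal and have squared norm $\tau$. Bessel's inequality gives $\Psi\Psi^T\preceq\tau\Sigma$.
\end{proof}

\begin{lemma}\label{le:apriori}
Fix $M$. Uniformly over stationary configurations with $E_\chi=(2\beta+\theta)k\le Mk$, we have $\eta=O(1)$, $\|S\|=O(1)$ and $|\xi|=O(k^{-1/2})$. Consequently $r_i=O(1)$,
\begin{equation}\label{eq:theta}
\theta=a-\tau-\frac1k\sum_ir_ip_i+O(1/k),
\end{equation}
and $h_i\ge a+p_i-O(k^{-1/2})$ for all $i$, while $h_i=a+p_i+O(k^{-1/2})$ for live $i$.
\end{lemma}

\begin{proof}
Put $g=\|S\|$, the operator norm. By \eqref{eq:sos}, the quantities $|\eta|$, $g$ and $|\xi|$ are $O(\sqrt k)$, and so is $|s|$ if $\mu>0$. Then \eqref{eq:energy} gives $\eta=O(1)$. For live $i$ we have $h_i=a+p_i-\xi\cdot w_i$. By Lemma \ref{le:op}, $\Psi$ and the live block of $K$ have norm $O(1+|\xi|)$. Equation \eqref{eq:first} reads
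\begin{equation}\label{eq:first2}
\mathbf r\,\xi^T=\Psi+KZ-ZS .
\end{equation}
If $\mu>0$, multiply on the left by $\mathbf r^T$ and use $\mathbf r^TZ=s^T$. This gives
\[
k|\xi|=O\big(\sqrt k\,(1+|\xi|)(1+\sqrt g)+\sqrt k\,g\big).
\]
As $\sqrt g=O(k^{1/4})$, the terms containing $|\xi|$ on the right can be absorbed. Thus $|\xi|=O((1+g)/\sqrt k)=O(1)$. This also holds if $\mu=0$, when $\xi=0$. Returning to \eqref{eq:first2}, we get $g^{3/2}=\|ZS\|=O(1+g)$. Hence $g=O(1)$ and $|\xi|=O(k^{-1/2})$. The other claims follow from $r_i\le g$, from \eqref{eq:energy}, and from the conditions on $\Phi(w_i)$.
\end{proof}

\subsection{Index above the Threshold}

\begin{proposition}\label{pr:one}
Fix $\theta_0>0$. Every stationary configuration of $E_1$ with $E_1\ge(2\beta+\theta_0)k$ satisfies
$\ind Q\ge\big(\gamma(\theta_0)^2/648-o(1)\big)k^2$, uniformly as $k\to\infty$.
\end{proposition}

\begin{proof}
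By Lemma \ref{le:index}(c) we may assume $E_1=(2\beta+\theta)k\le Mk$ for a fixed $M$. Put $\ell=a+\beta$. By \eqref{eq:theta}, for large $k$,
\begin{equation}\label{eq:ell}
a\ge\tau,\qquad 0.64<\tau+\beta\le\ell\le\tfrac34(1+2\theta).
\end{equation}
In particular $\eta<0$, so each dead neuron contributes a negative eigenvalue of $\Lambda$ by Lemma \ref{le:index}(a). Write $\nu=k_0+\nu'$, where $k_0$ is the number of dead neurons. In Steps 1 and 2 we delete the dead neurons from all matrices.

\emph{Step 1: the spectrum of $\Lambda$.} Lemmas \ref{le:op} and \ref{le:apriori}, together with \eqref{eq:rho}, give
\[
(\tfrac12-o(1))\,\mathbb I\preceq K\preceq3\ell\,\mathbb I,\qquad \|\Psi\|^2\le\tau\ell+o(1).
\]
So the spectrum of $\Lambda=ZZ^T-K$ lies in $[-3\ell,O(1)]$.

At most one eigenvalue exceeds $\ell$. Otherwise, the span of two such eigenvectors contains a vector $c'\perp\mathbf r$ for which $c=\Lambda c'$ is a unit vector. Then $|c'|\le1/\ell$, and \eqref{eq:first} gives $Z^Tc=\Psi^Tc'$. Therefore
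\[
\ell+\tfrac12-o(1)\le c^T(\Lambda+K)c=|Z^Tc|^2\le\tau/\ell+o(1),
\]
which is impossible for $\ell>0.64$. It follows that the positive eigenvalues of $\Lambda^2-\ell\Lambda$ have sum at most $12\ell^2\nu'+O(1)$. The same bound then holds for the sum of any set of diagonal entries of this matrix.

\emph{Step 2: the diagonal entries.} Put $d_i=a-(\tau+p_i)r_i$. We claim that
\begin{equation}\label{eq:claim}
(\Lambda^2-\ell\Lambda)_{ii}\ge\ell d_i-o(1)\qquad\text{if $i$ is live and }d_i\ge0.
\end{equation}
By \eqref{eq:Lentries} and $\arcsin^2t\ge t\arcsin t$, we have $(\Lambda^2)_{ii}\ge r_iN_i$. By \eqref{eq:rho} and Lemma \ref{le:apriori}, $N_i\ge2d_i+2p_i(1+r_i)-o(1)$. With $z=r_i/\ell$, this yields
\[
(\Lambda^2-\ell\Lambda)_{ii}\ge(r_i+\ell)N_i-8.1\,\ell p_i-o(1)\ge\ell\,(2d_i+p_iB)-o(1),
\]
where
\[
B=2(1+z)(1+0.64z)-8.1=-6.1+3.28z+1.28z^2 .
\]
It remains to show that $d_i+p_iB\ge0$. If $z\ge5/4$, then $B\ge0$. If $z<5/4$, then $B<0$ and $(\tau+\beta)z<1$, so
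\begin{align*}
d_i&\ge\ell\big(1-(\tau+\beta)z\big)-\beta\ge\tau-(\tau+\beta)^2z\ge0.57-0.42z,\\
p_iB&\ge\beta B\ge-0.44+0.23z+0.09z^2 .
\end{align*}
The sum $0.13-0.19z+0.09z^2$ has negative discriminant and is positive. This proves \eqref{eq:claim}.

\emph{Step 3: summation.} By \eqref{eq:theta}, the sum of $d_i$ over all $k$ neurons is $\theta k+O(1)$. A dead neuron has $d_i=a\le\ell$. Steps 1 and 2 now give
\[
\theta k\le\ell k_0+12\ell\nu'+o(k)\le12\ell\nu+o(k).
\]
By \eqref{eq:ell}, $\nu\ge\gamma(\theta)k/18-o(k)$. Since $\gamma$ is increasing, Lemma \ref{le:index}(b) completes the proof.
\end{proof}

For $E_0$ we obtain the sharp constant.

\begin{proposition}\label{pr:zero}
Fix $\theta_0>0$. Every stationary configuration of $E_0$ with $E_0\ge(2\beta+\theta_0)k$ satisfies
$\ind Q\ge(\gamma(\theta_0)^2-o(1))k^2$, uniformly as $k\to\infty$.
\end{proposition}

\begin{proof}
Again we may assume $E_0=(2\beta+\theta)k\le Mk$. Now $p_i=\rho_i=0$, $\Psi=0$ and $a=\tau+\theta+o(1)$. A dead neuron has $\Delta_i\ge2a-O(k^{-1/2})$, by \eqref{eq:rho} and Lemma \ref{le:apriori}. For each dead neuron, replace $\Delta_i$ by $2a$ in $K$ and $\Lambda$. This preserves \eqref{eq:first} and lowers $\Lambda$ by at most $O(k^{-1/2})$. After this change, Lemma \ref{le:op} and \eqref{eq:rho} give
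\begin{gather}
\Big(\frac a\tau-o(1)\Big)\mathbb I_k\preceq K\preceq\Big(\frac a\tau+a+o(1)\Big)\mathbb I_k,\label{eq:Kzero}\\
-\tr\Lambda\ge2\sum_i(a-\tau r_i)-o(k)=2\theta k-o(k).\label{eq:trzero}
\end{gather}

\emph{Step 1: a simpler form.} On all $k\times k$ matrices define
\[
Q_0(Y)=\tr(Y^T\Lambda Y)+\tfrac12\|YZ^T+ZY^T\|_F^2 .
\]
On tangent matrices with $Y^T\mathbf r=0$ we have $Q\le Q_0+P+O(k^{-1/2})\|Y\|_F^2$, where $P$ is the form in \eqref{eq:trace} with $c_{ij}=(1-t_{ij}^2)^{-1/2}-1\ge0$. Its trace is at most $\sum_{i,j}r_jt_{ij}^2\le k\|S\|=O(k)$. So only $O(k^{5/4})$ eigenvalues of $P$ exceed $\frac12k^{-1/4}$. It therefore suffices to find a subspace of dimension $(\gamma(\theta)^2-o(1))k^2$ on which $Q_0\le-k^{-1/4}\|Y\|_F^2$.

\emph{Step 2: diagonalization.} Let $\mathcal K=\ker Z^T$ and $m=\dim\mathcal K$. Let $\kappa_1,\dots,\kappa_m$ be the eigenvalues of the compression of $-\Lambda$ to $\mathcal K$. This equals the compression of $K$, so the $\kappa_i$ lie in the interval given by \eqref{eq:Kzero}. Let $g_1,\dots,g_k$ be the eigenvalues of $S$. Exactly $m$ of them vanish, and their sum is $k+O(1)$.

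By \eqref{eq:first}, $\Lambda$ vanishes on $Z(\xi^\perp)$, which has codimension at most one in $\mathcal K^\perp$. This has two consequences. First, $\sum_i\kappa_i\ge2\theta k-o(k)$, by \eqref{eq:trzero} and $\|\Lambda\|=O(1)$. Second, $ZZ^T$ agrees with $K$ on $Z(\xi^\perp)$, so all nonzero $g_j$, with at most one exception, are at least $a/\tau-o(1)$.

If the columns of $Y$ lie in $\mathcal K$, then $Z^TY=0$ and
\[
Q_0(Y)=\tr(Y^T\Lambda Y)+\tr(YSY^T).
\]
On this space the eigenvalues of $Q_0$ are the numbers $g_j-\kappa_i$.

\emph{Step 3: counting.} We count the pairs with $\kappa_i-g_j\ge k^{-1/4}$. All $m^2$ pairs with $g_j=0$ qualify. For nonzero $g_j$, apart from the exception, we have $\kappa_i-g_j\le a+o(1)$. The indicator that such a pair qualifies is thus at least $(\kappa_i-g_j)/a-o(1)$. Write $m=xk$ and $\gamma=\gamma(\theta)$. Then
\[
\sum_{i}\sum_{j:\,g_j\ne0}(\kappa_i-g_j)\ge\big(2\theta(1-x)-x-o(1)\big)k^2=\big((1+2\theta)(\gamma-x)-o(1)\big)k^2 .
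\]
Since $(1+2\theta)^2\ge4\theta(\tau+\theta)$, we have $(1+2\theta)/a\ge2\gamma-o(1)$. The number of qualifying pairs is therefore at least
\[
\big(x^2+2\gamma(\gamma-x)_+-o(1)\big)k^2\ge(\gamma^2-o(1))k^2.\qedhere
\]
\end{proof}

\section{Sublevel Sets and the Transition Result}\label{sec:main}
\subsection{From Index to Connectivity}
The loss is not differentiable where a neuron vanishes. That locus has codimension only $k$, so it cannot be avoided in the degrees of interest. Stationary configurations with dead neurons account for it, as the next statement shows. Its proof is in Appendix \ref{app:B}.

\begin{proposition}\label{pr:morse}
Let $\chi\in\{0,1\}$, $c\in\R$ and $2\le j\le k^2$. If every stationary configuration with $E_\chi\ge c-1$ has $\ind Q\ge j$, then $\{u:E_\chi(u)<c\}$ is nonempty and $(j-2)$-connected.
\end{proposition}

\subsection{The Transition for Every Nonzero Leaky Parameter}

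\begin{theorem}\label{thm:main}
Fix $\alpha\ne0$ and $\varepsilon>0$. Let $\F$ be the loss \eqref{eq:loss}, and let $X_\varepsilon$, $\varepsilon_c$, $\gamma_\varepsilon$ be as in \eqref{eq:const}.
\begin{enumerate}
\item[i)] Let $\varepsilon<\varepsilon_c$. There are $c,C>0$ such that, for all large $k$, the set $X_\varepsilon$ has nonzero reduced mod $2$ homology in a degree at most $Ck$, and
\[
ck\le\conn_{S_k}X_\varepsilon\le Ck .
\]
Moreover, $\F$ has a critical point of loss at least $\varepsilon k$ and index at most $Ck^{3/2}$.
\item[ii)] Let $\varepsilon>\varepsilon_c$. For all large $k$, every critical point of loss at least $\varepsilon k$ has index at least $\gamma_\varepsilon^2k^2/700$, and
\[
\frac{\gamma_\varepsilon^2}{700}\le\frac{\conn X_\varepsilon}{k^2}\le\gamma_\varepsilon^2+o(1).
\]
\item[iii)] Let $\varepsilon>\varepsilon_c$. Then $\displaystyle\lim_{k\to\infty}\frac{\conn_{S_k}X_\varepsilon}{k^2}=\gamma_\varepsilon^2$.
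\end{enumerate}
\end{theorem}

\begin{proof}
Define $\theta$ by $\varepsilon=\frac{\alpha^2}{4\pi}(2\beta+\theta)$, so that $X_\varepsilon=\{E_1<(2\beta+\theta)k\}$.

i) The topological statements follow from Proposition \ref{pr:BU} with $\gamma=0$ and from Proposition \ref{pr:split}.

For the last statement, choose $\theta'$ with $\max\{\theta,-\beta\}<\theta'<0$. Propositions \ref{pr:BU} and \ref{pr:morse} together give a stationary configuration with $E_1\ge(2\beta+\theta')k-1$ and $\ind Q=O(k)$. By Lemma \ref{le:index}(c) it has $E_1=O(k)$. Then \eqref{eq:theta} gives $a\ge\tau+\theta'-o(1)>\frac12$, that is, $\eta<0$. By Lemma \ref{le:index}(a) and (b), the number $k_0$ of dead neurons satisfies $k_0\le\nu=O(\sqrt k)$.

The live neurons form a critical point of the loss with $k-k_0$ student neurons, of index at most $\ind Q+k$. Split one of them into $k_0+1$ equal parts. This does not change $\Phi$ or the loss, so we obtain a critical point of $\F$ in $\Omega$. Keeping the parts equal defines a subspace of codimension $k_0k$, on which $\F$ is the loss of the smaller network. The index is therefore at most $\ind Q+k+k_0k=O(k^{3/2})$.

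ii) and iii) Proposition \ref{pr:BU} applies with every $\gamma\in(\gamma_\varepsilon,1)$. It gives
\[
\conn X_\varepsilon\le\conn_{S_k}X_\varepsilon\le(\gamma_\varepsilon^2+o(1))k^2 .
\]
Apply Proposition \ref{pr:one} with $\theta_0<\theta$ so close to $\theta$ that $\gamma(\theta_0)^2/648>\gamma_\varepsilon^2/700$. This gives the bound on the index and, by Proposition \ref{pr:morse}, the lower bound on $\conn X_\varepsilon$.

Finally, $Y=\{E_0<(2\beta+\theta)k\}$ is an invariant subset of $X_\varepsilon$. By Propositions \ref{pr:zero} and \ref{pr:morse}, it is nonempty for large $k$, and $\conn Y\ge(\gamma(\theta_0)^2-o(1))k^2$ for every $\theta_0\in(0,\theta)$. Let $\theta_0\to\theta$.
\end{proof}

Define the \emph{permutation barrier of order $j$} as the infimum $b_k(j)$ of the levels $c$ for which $\{\F<c\}$ contains a nonempty $j$-connected $S_k$-invariant set. Inverting parts i) and iii) gives its asymptotic value.

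\begin{corollary}
Fix $\alpha\ne0$. If $j_k/k\to\infty$ and $j_k/k^2\to x\in[0,1)$, then
\[
\lim_{k\to\infty}\frac{b_k(j_k)}{k}=\frac{\alpha^2}{4\pi}\Big(\pi-3+\frac{\sqrt x}{2(1-\sqrt x)}\Big).
\]
In particular, all barriers of order $k\ll j\ll k^2$ are asymptotic to $\varepsilon_ck$.
\end{corollary}

\section{Numerical Example}\label{sec:ex}
For the ordinary ReLU, $\alpha=1$, the threshold is $\varepsilon_c=0.01126\ldots$ per neuron. Theorem \ref{thm:main} gives the following values, rounded to three decimals.
\begin{center}
\medskip
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\varepsilon$ & $0.01$ & $0.02$ & $0.05$ & $0.1$ & $0.5$\\\hline
$\lim k^{-2}\conn_{S_k}X_\varepsilon$ & $0$ & $0.032$ & $0.243$ & $0.477$ & $0.855$\\\hline
\end{tabular}
\medskip
\end{center}
The leaky parameter enters these limits only through the ratio $\varepsilon/\alpha^2$. For example, at the fixed level $\varepsilon=0.005$ the transition occurs at $\alpha\approx0.666$.

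For $\alpha=2$ there is an explicit critical point at the threshold whenever a Hadamard matrix of order $k$ exists. Let the $w_i$ be its normalized rows and let all masses equal $r$. Then $\mu=0$ and $\nabla p(w_i)$ is parallel to $w_i$, so each $w_i$ is critical for $\Phi$. By \eqref{eq:E},
\[
E_1=k^2(r-1)^2+\tau kr^2-kr-2k^2\psi(k^{-1/2})\,r+\tau k .
\]
The minimizing $r$ is $1+O(1/k)$, and it gives a critical point of loss $\varepsilon_ck+O(1)$.

\section{Future Work}
We have located the transition of $\conn X_\varepsilon$ and shown that $k^{-2}\conn X_\varepsilon$ grows quadratically just above it, but its leading constant is determined only within a factor of $700$. We expect the constant to be $\gamma_\varepsilon^2$, as it is for $\conn_{S_k}$. This would follow from the analogue of Proposition \ref{pr:zero} for $E_1$. Below the threshold, the constant in front of $k$ in part i) is unknown, and we have no lower bound for $\conn X_\varepsilon$ itself. Finally, Lemma \ref{le:index}(b) uses that the student is no wider than the input, so over-parameterized students would need a different source of descent directions.

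\appendix
\section{Inequalities for the Kernel}\label{app:A}
\begin{proof}[Proof of Lemma \ref{le:scalar}]
By evenness assume $0<t\le1$. If $f$ is a power series with nonnegative coefficients, then $\log f(e^y)$ is convex in $y$, so $tf'(t)/f(t)$ is nondecreasing. For $f=h$ this ratio runs from $2$ to $\pi/(2\tau)$, which is (a). For $f=\psi$ it runs from $4$ to $\tau/\beta<8.1$, which gives (c).

The second inequality of (b) follows from (a) and $\frac\pi2-1=\tau$. The first says that
\[
f(t)=t-(1-t)\arcsin t-h(t)/\tau\ge0 .
\]
We have $f(0)=f(1)=0$, and for $0\le\phi<\pi/2$,
\[
f'(\sin\phi)=1-\tan\big(\tfrac\pi4-\tfrac\phi2\big)-\big(\tfrac1\tau-1\big)\phi .
\]
The right side is concave in $\phi$ and vanishes at $0$, so once negative it stays negative. Hence $f$ is first nondecreasing and then nonincreasing, and $f\ge0$.
\end{proof}

\section{Morse Theory with Vanishing Neurons}\label{app:B}
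If $\phi$ is the angle between the unit vectors $w$ and $w'$, then
\[
h(w\cdot w')=\tfrac\pi2\cos\phi-1+(\sin\phi-\phi\cos\phi).
\]
The last term is $\phi^3$ times a smooth function of $\phi^2$. So $h(w\cdot w')$ is $C^2$ near $w=w'$, and by evenness also near $w=-w'$. Thus $E_\chi$ is a polynomial in the masses whose coefficients are $C^2$ functions of the directions.

\begin{proof}[Proof of Proposition \ref{pr:morse}]
Here $k$ is fixed. For $0<\delta<1$ choose smooth functions $g,b:[0,\infty)\to[0,\infty)$ such that
\begin{itemize}
\item $g=0$ on $[0,\delta]$, $g'>0$ on $(\delta,\infty)$, and $g(t)=t$ for $t\ge2\delta$;
\item $b(t)=2\delta^2-t^2$ on $[0,\delta]$, $b'<0$ on $(0,2\delta)$, and $b=0$ on $[2\delta,\infty)$.
\end{itemize}
Let $f_\delta(u)$ be $\sum_ib(|u_i|)$ plus the value of $E_\chi$ at the configuration $r_i=g(|u_i|)$, $w_i=u_i/|u_i|$. Then $f_\delta$ is $C^2$ on $\R^{k^2}$, and $f_\delta\to E_\chi$ locally uniformly as $\delta\to0$. Since $f_\delta\ge(R-k)^2$, the sublevel sets at any given level lie in a compact set independent of $\delta$.

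Consider a critical point of $f_\delta$. No neuron has $0<|u_i|\le\delta$, because $b'<0$ there. A neuron with $u_i=0$ contributes a negative definite $k\times k$ diagonal block to the Hessian. If $|u_i|>\delta$, then $r_i>0$, the vector $w_i$ is critical for $\Phi$, and
\[
2\Phi(w_i)\,g'(|u_i|)=-b'(|u_i|).
\]
So $\Phi(w_i)\ge0$, with equality unless $r_i<2\delta$.

If $u=0$, the index is $k^2\ge j$. Otherwise, give each neuron with $u_i=0$ the mass zero and the direction of some nonzero neuron. Each such neuron adds at most $k$ to $\ind Q$, and exactly $k$ to the index of $f_\delta$. Hence the index of $f_\delta$ is at least $\ind Q$ for the resulting configuration. These configurations are bounded uniformly in $\delta$, since
\[
R^2-O(R)\le\sum_ir_i\Phi(w_i)\le2\delta k\max|\Phi|=O(1+R).
\]

We claim that, for small $\delta$, every critical point with $f_\delta\ge c-1$ has index at least $j$. If not, a sequence of the above configurations converges, as $\delta\to0$, to a stationary configuration with $E_\chi\ge c-1$. Its form $Q$ is negative definite on a subspace of dimension $j$. By continuity the same holds for nearby configurations, a contradiction.

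Now let $0\le i\le j-2$, and let a map $S^i\to\{E_\chi<c\}$ be given. Its image lies in $\{E_\chi<c-4\epsilon\}$ for some $0<\epsilon<1/8$. Take $\delta$ small, and approximate $f_\delta$ in the strong $C^2$ topology by a smooth Morse function $f$ \cite{Hirsch}. For a close approximation, $f$ is proper and bounded below, and its critical points with $f\ge c-\frac12$ have index at least $j$. Moreover, a regular value $c'\in(c-3\epsilon,c-\epsilon)$ satisfies
\[
\{E_\chi<c-4\epsilon\}\subset\{f\le c'\}\subset\{E_\chi<c\}.
\]
Up to homotopy, $\R^{k^2}$ is obtained from $\{f\le c'\}$ by attaching cells of dimension at least $j$ \cite{Milnor}. So $\{f\le c'\}$ is nonempty and $(j-2)$-connected, and the given map extends over the disc inside $\{E_\chi<c\}$. The same construction with any small $\epsilon$ shows that $\{E_\chi<c\}$ is nonempty.
\end{proof}

\end{document}
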